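\documentclass[preprint]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{claim}{Claim}
\newtheorem{example}{Example}
\setlist[enumerate]{label=\textup{(\roman*)}}

\newcommand{\po}{\operatorname{po}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\NPPP}{\ensuremath{\mathrm{NP}^{\mathrm{PP}}}}
\newcommand{\SDF}{\textsc{Serial\-Dictatorship\-Feasibility}}
\newcommand{\pbDef}[3]{\begin{center}\fbox{\parbox{0.94\columnwidth}{#1\\[4pt]
\begin{tabular}{lp{0.72\columnwidth}}Input: & #2\\ Question: & #3\end{tabular}}}\end{center}}

\begin{document}

\title{Approximation Thresholds for Pareto Optimal Allocation under Uncertain Preferences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In the assignment problem, each of $n$ agents receives one of $n$ items. When preferences are known only through a probability distribution, a natural goal is to maximize the probability that the assignment is Pareto optimal. Aziz, de Haan and Rastegari showed that this is NP-hard. How well can the optimum be approximated? Does it help to know that probability one is attainable? How hard is the exact problem?

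In the lottery model, where agents draw their preference lists independently, a greedy rule reaches probability $1/n!$. It reaches $\ell^{-n}$ if each agent has at most $\ell$ lists. We prove that for all fixed $\varepsilon\in(0,1)$ and $\ell\ge2$ it is NP-hard to exceed $(n!)^{-(1-\varepsilon)}$ and $\ell^{-(1-\varepsilon)n}$, respectively, even when probability one is attainable. The factorial bounds also hold for weak orders with uniformly random tie-breaking. For a joint distribution over $\ell$ profiles, the threshold is exactly $1/\ell$. Finally, deciding whether the optimum reaches a given value is \NPPP-complete in the lottery model, even with two lists per agent.
\end{abstract}

\begin{keyword}
House allocation, Pareto optimality, preference uncertainty, hardness of approximation.
\end{keyword}

\maketitle

\section{Introduction}

An allocation is Pareto optimal (PO) if nobody can be made better off without making somebody else worse off. In the assignment problem this is easy to achieve: the agents take turns, and each picks her favourite remaining item~\citep{AS98}. The procedure needs the true preferences, however. A planner who has only a probability distribution over them must settle for an assignment that is likely to be PO. We ask how high a likelihood the planner can secure in polynomial time.

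The setting was introduced by Aziz, de Haan and Rastegari~\citep{AHR17}, following work on stable matching~\citep{ABG16}. They proved that it is NP-complete to decide whether some assignment is \emph{certainly PO}, that is, PO with probability one. Maximizing the probability is therefore NP-hard. Together with Bir\'o, they extended the study to further uncertainty models~\citep{ABHR19a,ABHR19b}. Steindl and Zehavi~\citep{SZ20} showed that finding an assignment that is PO in $\alpha$ out of $\ell$ given profiles is NP-hard for all fixed $2\le\alpha\le\ell$, and they analysed the parameterized complexity of that problem. Approximation has been examined for envy-freeness~\citep{AIL23}. There, the lottery model admits no bounded ratio unless $\mathrm P=\mathrm{NP}$, because reaching positive probability is already NP-hard. This argument is not available for Pareto optimality, where positive probability is always easy to reach. To our knowledge, neither the approximation thresholds nor the exact complexity of the lottery problem have been determined.

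We work with three models.
\begin{itemize}
\item \textbf{Lottery Model}: each agent independently draws a linear order from her own explicitly listed distribution.
\item \textbf{Joint Probability Model}: a whole profile of linear orders is drawn from an explicitly listed distribution.
\item \textbf{Compact Indifference Model}: each agent has a weak order, whose ties are broken uniformly at random and independently of the other agents.
\end{itemize}
The problems of interest are the following.
\begin{itemize}
\item \textsc{ExistsCertainlyPO-Assignment}: is some assignment certainly PO?
\item \textsc{AssignmentWithHighestPO-Probability}: find an assignment that is most likely to be PO.
\item \textsc{PO-Threshold}: given a rational number $\theta$, is some assignment PO with probability at least $\theta$?
\end{itemize}

\paragraph{Results}
Our main result (Theorem~\ref{thm:main}) strengthens the NP-hardness of the first two problems in the lottery model. For every fixed $\varepsilon\in(0,1)$, it is NP-hard to distinguish instances with a certainly PO assignment from instances in which no assignment is PO with probability above $(n!)^{-(1-\varepsilon)}$. If each agent has at most a fixed number $\ell\ge2$ of lists, the same holds with the bound $\ell^{-(1-\varepsilon)n}$. There is also a version for a sufficiently large fixed number of uncertain agents. A greedy rule shows that in each case the exponent is optimal up to the factor $1-\varepsilon$. The reduction is deterministic and does not use the PCP theorem. It also gives the factorial bound for the compact indifference model.

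In two cases we find the threshold exactly. It is $1/\ell$ for a joint distribution over $\ell\ge2$ profiles, and $3/4$ for the lottery model with two uncertain agents. We also prove that \textsc{PO-Threshold} is \NPPP-complete for the lottery model (Theorem~\ref{thm:nppp}). By Toda's theorem~\citep{Tod91}, it is thus hard for every level of the polynomial hierarchy.

Table~\ref{table:summary} lists the approximation results.

\begin{table}[h]
\centering\small
\begin{tabular}{llll}
\toprule
\textbf{Model} & \textbf{Restriction} & \textbf{Guaranteed} & \textbf{NP-hard to exceed}\\
\midrule
Joint probability & $\ell$ profiles & $1/\ell$ & $1/\ell$\\
\midrule
Lottery & none & $1/n!$ & $(n!)^{-(1-\varepsilon)}$\\
 & $\ell$ lists per agent & $\ell^{-n}$ & $\ell^{-(1-\varepsilon)n}$\\
 & $\ell$ lists, $k$ uncertain & $\min\{k,\ell\}^{-k}$ & $\min\{k,\ell\}^{-(1-\varepsilon)k}$\\
 & $2$ uncertain & $3/4$ & $3/4$\\
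\midrule
Compact indiff. & none & $1/n!$ & $(n!)^{-(1-\varepsilon)}$\\
\bottomrule
\end{tabular}
\caption{PO probabilities that can be guaranteed in polynomial time, and those that are NP-hard to exceed even if a certainly PO assignment exists. Here $\varepsilon\in(0,1)$, $\ell\ge2$ and the number $k\ge k_0(\varepsilon)$ of uncertain agents are fixed.}
\label{table:summary}
\end{table}

\section{Preliminaries}

Let $N$ be a set of $n$ agents and $O$ a set of $n$ items. A \emph{list} is a linear order on $O$, written from best to worst, and a \emph{profile} $\succ$ contains a list $\succ_x$ for every agent $x$. An \emph{assignment} is a bijection $p\colon N\to O$. Agent $x$ \emph{envies} agent $y$ if $p(y)\succ_x p(x)$, and a \emph{trading cycle} is a directed cycle of envy. In \emph{serial dictatorship}, the agents come in some order and each picks her best available item. We write $[t]=\{1,\dots,t\}$, and logarithms are to base two.

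\begin{fact}[Folklore]\label{fact:cycle}
The PO assignments of a profile are those without a trading cycle.
\end{fact}

\begin{fact}[\citep{AS98}]\label{fact:sd}
The PO assignments of a profile are those that serial dictatorship produces for some order of the agents.
\end{fact}

All probabilities in the input are rational and written in binary. A list or profile is \emph{realizable} if it has positive probability. An agent is \emph{certain} if she has only one realizable list, and \emph{uncertain} otherwise. We write $\po(p)$ for the probability that $p$ is PO, and $\opt=\max_p\po(p)$.

\begin{example}\label{ex:reverse}
Let each agent independently have the list $o_1,\dots,o_n$ or its reverse, with equal probability. An assignment has no trading cycle exactly when, for some $t\in\{0,\dots,n\}$, the holders of $o_1,\dots,o_t$ have the first list and all others have the second. Hence $\po(p)=(n+1)/2^n$ for every $p$.
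\end{example}

\begin{fact}\label{fact:positive}
In the lottery and compact indifference models, one can test in polynomial time whether $\po(p)>0$.
\end{fact}

For the lottery model this is \citep[Theorem~5]{AHR17}, and the same algorithm serves both models. Repeatedly delete an agent, with her item, if one of her realizable lists ranks that item first among the remaining ones. If everybody is deleted, then $p$ is an outcome of serial dictatorship for a realizable profile. Otherwise each remaining agent always envies another remaining agent, so there is always a trading cycle.

Like the reductions in \citep{AHR17}, our gap reductions start from the following problem, which is NP-complete by a theorem of Saban and Sethuraman~\citep{SS15}.

\pbDef{\SDF}{Sets $N$ and $O$ of $m$ agents and $m$ items, a profile $\succ$, an agent $i\in N$ and an item $o\in O$.}{Can the agents be ordered so that $i$ picks $o$ in serial dictatorship?}

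Let $\beta<1$, possibly depending on $n$. We call a class of instances \emph{$\beta$-hard} if there is a polynomial-time reduction from \SDF{} to the class, together with a polynomial-time test on assignments, such that:
\begin{itemize}
\item a yes instance is mapped to an instance with $\opt=1$;
\item the test accepts every assignment $p$ with $\po(p)>\beta$;
\item in the image of a no instance, the test accepts no assignment.
\end{itemize}
It is then NP-hard to distinguish $\opt=1$ from $\opt\le\beta$. Moreover, unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm finds an assignment with $\po(p)>\beta$ in every instance of the class that has $\opt=1$. We include the test for this second conclusion, since computing $\po(p)$ can be \#P-hard~\citep{AHR17}.

\section{Joint Probability Model}

We begin with a variant of the reduction in \citep{AHR17} that needs only two uncertain agents. Given an instance of \SDF, add an agent $u$ and an item $w$, and append $w$ to every original list. Agent $i$ has her extended list as list~1, and a list starting with $o,w$ as list~2. Agent $u$ ranks $w$ first in list~1 and last in list~2. We call this the \emph{gadget}. It is in \emph{state} $s\in\{1,2\}$ if both $i$ and $u$ have list $s$.

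\begin{lemma}\label{lem:gadget}
For a yes instance, some assignment of the gadget is PO under all four combinations of lists. For a no instance, no assignment is PO in both states.
\end{lemma}
\begin{proof}
For a yes instance, take an order in which $i$ picks $o$ and put $u$ last. Agent $i$ picks $o$ with either list, and $u$ is left with $w$. So the outcome does not depend on the lists.

For a no instance, let $p$ be PO in state~1. Then $p(u)=w$, as otherwise $u$ and the holder of $w$ would envy each other. The rest of $p$ is PO for the original profile, so $p(i)\ne o$ by Fact~\ref{fact:sd}. Hence $i$ and $u$ envy each other in state~2.
\end{proof}

\begin{theorem}\label{thm:joint}
For the joint probability model with $\ell\ge2$ profiles, an assignment with $\po(p)\ge1/\ell$ can be found in polynomial time. For every fixed $\ell\ge2$, instances with $\ell$ profiles are $(1/\ell)$-hard, even with at most $2\lceil\log\ell\rceil$ uncertain agents.
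\end{theorem}
\begin{proof}
For the algorithm, run serial dictatorship on a most likely profile.

For hardness, take $D=\lceil\log\ell\rceil$ disjoint copies of the gadget. Every agent ranks the items of the other copies last, in a fixed order. Choose $\ell$ distinct vectors in $\{1,2\}^D$. Each specifies a state for every copy, and we give the resulting profile probability $1/\ell$. For a yes instance, running the copies one after another as in Lemma~\ref{lem:gadget} gives a certainly PO assignment.

An assignment that is PO in any of these profiles keeps all items within their copies. Indeed, let $S$ be the set of agents who hold an item of another copy. If $x\in S$, then by counting some item of her own copy is held by a member of $S$, whom she envies. So a non-empty $S$ contains a trading cycle.

Any two profiles differ in the state of some copy. For a no instance, Lemma~\ref{lem:gadget} therefore shows that no assignment is PO in two profiles, and $\opt\le1/\ell$. The test computes $\po(p)$ and accepts if it exceeds $1/\ell$.
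\end{proof}

\section{Independent Uncertainty Models}

A model is \emph{independent} if the lists of different agents are drawn independently. We first give the greedy guarantee, and then the construction behind the matching hardness results.

\begin{theorem}\label{thm:greedy}
Consider an independent model in which one can compute in polynomial time the probability that an agent ranks a given item first within a given set. If there are $k$ uncertain agents, each with at most $\ell$ realizable lists, then one can find in polynomial time an assignment $p$ with
\[
\po(p)\ \ge\ \prod_{t=1}^{k}\frac1{\min\{t,\ell\}}\ \ge\ \max\Big\{\frac1{k!},\ \ell^{-k}\Big\}.
\]
\end{theorem}
\begin{proof}
Let the certain agents pick first. Then give each uncertain agent in turn the available item that is most likely to be her best available one. If $t$ items are available, this event has probability at least $1/\min\{t,\ell\}$. The events are independent, and if they all occur then $p$ is an outcome of serial dictatorship.
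\end{proof}

Theorem~\ref{thm:greedy} covers the lottery and compact indifference models. To match it, almost every agent must contribute to the loss in a no instance. Disjoint copies of the gadget do not achieve this, since they have only two uncertain agents in every $m+1$. We instead let comparatively few certain agents control a long chain of uncertain ones.

\paragraph{The chain}
Fix an instance $(N,O,\succ,i,o)$ of \SDF{} with $m$ agents, a number $\delta\in(0,1)$, and integers $L,M\ge1$. Put $h=0$ if $m\le\delta L$, and $h=L$ otherwise.
\begin{itemize}
\item \emph{Items.} There are $M$ copies $O_1,\dots,O_M$ of $O\setminus\{o\}$, whose items we call \emph{private}. There are also \emph{layers} $Z_0,\dots,Z_L$ and $W_1,\dots,W_h$ of $M$ items each, where $Z_0=\{z_1,\dots,z_M\}$.
\item \emph{Certain agents.} There are $M$ copies $N_1,\dots,N_M$ of $N$, and $hM$ \emph{fillers}. The \emph{head} of an agent in $N_\mu$ consists of the items of $O_\mu$ that she originally preferred to $o$, in her original order. For the copy of $i$, we append $z_\mu$ to the head. Fillers have empty heads. Each of these agents has one fixed list of the form
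\[
\text{head},\ Z_L,Z_{L-1},\dots,Z_1,\ \text{other private and $Z_0$ items},\ W_1,\dots,W_h.
\]
\item \emph{Chain agents.} There are groups $A_1,\dots,A_L$ of $M$ agents each. All lists of an agent in $A_j$ have the form
\[
Z_{j-1},Z_j,\dots,Z_L,\ Z_{j-2},Z_{j-3},\dots,Z_0,\ W_1,\dots,W_h,\ \text{private items},
\]
where the descending part is empty for $j=1$. The orders within $Z_j$ and within the private items are fixed. Every layer other than $Z_j$ is \emph{free} for this agent, meaning that its internal order may vary.
\end{itemize}
There are $(m+h+L)M$ agents and equally many items. There are at most $3L$ layers, and at most $(1+1/\delta)mM$ agents outside the groups $A_j$.

A \emph{chain profile} is any profile of this form. An assignment is \emph{shifted} if, for every $j\in[L]$, no agent of $A_j$ holds an item of $Z_j$.

\begin{lemma}\label{lem:chain}
The chain has the following properties.
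\begin{enumerate}
\item For a yes instance, some assignment is PO under all chain profiles.
\item For a no instance, every assignment that is PO under some chain profile is shifted.
\item If a shifted assignment is PO under some chain profile, then at least $(1-\delta)LM$ chain agents hold an item of a layer that is free for them.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Take an order of $N$ in which $i$ picks $o$. Every agent before $i$ picks an item that she prefers to $o$. Run this order up to and including $i$ in each copy $N_\mu$. The agents before $i$ pick the corresponding items from their heads, and the copy of $i$ picks $z_\mu$. Now $Z_0$ is exhausted and $Z_1,\dots,Z_L$ are untouched. Let $A_1,\dots,A_L$ pick next, in this order. Group $A_j$ finds $Z_{j-1}$ exhausted and takes $Z_j$ in the fixed order. The remaining certain agents pick last. The outcome is the same for all chain profiles.

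(ii) Consider a run of serial dictatorship on a chain profile, and suppose that $x\in A_j$ is about to pick an item of $Z_j$. We look at the picks made so far. Since $Z_j$ is not exhausted, nobody has picked an item that she ranks below $Z_j$.

We claim that no certain agent has picked from $Z_0\cup\dots\cup Z_{j-1}$. The only possible exception is the copy of $i$ in some $N_\mu$ picking $z_\mu$, so suppose that this has happened. An agent ranks a private item above $Z_j$ only if it is in her head. Thus items of $O_\mu$ have been picked only by members of $N_\mu$, from their heads. List the members of $N_\mu$ who picked from their heads before the copy of $i$, in the order in which they did so, and let them go first in the original instance. By induction they pick the corresponding items there. Afterwards $o$ is available and everything that $i$ prefers to $o$ is gone. So $i$ can pick $o$, which is impossible in a no instance. This proves the claim.

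Since $x$ ranks $Z_{j-1}$ first, this layer is exhausted. Let $g\ge0$ be least such that $Z_g,\dots,Z_{j-1}$ are all exhausted, and let $U$ be their union. By the claim, all $(j-g)M$ items of $U$ were picked by chain agents.
\begin{itemize}
\item An agent of $A_t$ with $t>j$ ranks $Z_j$ above $U$, so she has not picked from $U$.
\item An agent of $A_t$ with $1\le t\le g$ ranks $Z_{g-1}$ above $U$. This layer is not exhausted, so she has not picked from $U$ either.
\end{itemize}
This leaves the agents of $A_{g+1}\cup\dots\cup A_j$ other than $x$. There are only $(j-g)M-1$ of them, a contradiction. Statement (ii) now follows from Fact~\ref{fact:sd}.

(iii) In a shifted assignment, a chain agent holds either a private item or an item of a layer that is free for her. If $h=0$, there are only $(m-1)M\le\delta LM$ private items. If $h=L$, suppose that a chain agent holds a private item. Then one of the $LM$ items of $W_1\cup\dots\cup W_h$ is held by a certain agent, and these two agents envy each other. So in this case no chain agent holds a private item.
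\end{proof}

\section{Lottery Model}

With at most one uncertain agent, Theorem~\ref{thm:greedy} finds a certainly PO assignment. With two, the gadget gives the exact threshold.

\begin{theorem}\label{thm:two}
For the lottery model with two uncertain agents, an assignment with $\po(p)\ge3/4$ can be found in polynomial time. Such instances are $(3/4)$-hard, even if both agents have two lists.
\end{theorem}
\begin{proof}
Let the certain agents pick first, leaving items $a$ and $b$. A trading cycle can then contain only the two uncertain agents. Suppose that they prefer $a$ to $b$ with probabilities $q_1$ and $q_2$. The two completions fail to be PO with probabilities $(1-q_1)q_2$ and $q_1(1-q_2)$. The product of these numbers is at most $1/16$, so one of them is at most $1/4$.

For hardness, let $i$ and $u$ choose their lists in the gadget uniformly and independently. By Lemma~\ref{lem:gadget}, we have $\opt=1$ for a yes instance and $\opt\le3/4$ for a no instance. The test evaluates $\po(p)$ on the four profiles.
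\end{proof}

For the general case we need a few orders on a layer under which, as in Example~\ref{ex:reverse}, every assignment is rarely PO. We obtain them from the notion of \emph{contention}, which Anderson and Woll~\citep{AW97} introduced in distributed computing. Combining a small random family by products is also their idea. We prove the version that we need.

Let $\Sigma=(\sigma_1,\dots,\sigma_b)$ be a sequence of linear orders on a set $X$. For an ordering $\pi$ of $X$ and $e\in X$, let $C_\pi(e)$ be the set of indices $r$ such that $\sigma_r$ ranks $e$ above all elements that come after $e$ in $\pi$. Define
\[
\kappa(\Sigma)=\max_\pi\ \frac1{|X|}\sum_{e\in X}\max\{1,|C_\pi(e)|\}.
\]

\begin{lemma}\label{lem:contention}
For every $\delta>0$ there is a constant $c\ge1$ such that, given $b\ge2$, one can construct in time polynomial in $b$ a sequence $\Sigma$ of $b$ orders on at most $cb$ elements with $\kappa(\Sigma)\le b^\delta$.
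\end{lemma}
\begin{proof}
We use three observations.

\emph{Products.} Let $\Sigma$ and $\Sigma'$ be sequences on $X$ and $X'$. Their product has one order on $X\times X'$ for each pair $(\sigma_r,\sigma'_{r'})$, namely the lexicographic one. Given an ordering $\pi$ of $X\times X'$, let $\bar\pi$ order the elements of $X$ by their last occurrence as a first coordinate. Let $\pi_e$ be the ordering of $X'$ induced by $\{e\}\times X'$. If $f$ comes after $e$ in $\bar\pi$, then some pair $(f,f')$ comes after every pair $(e,e')$ in $\pi$. It follows that
\[
C_\pi(e,e')\subseteq C_{\bar\pi}(e)\times C_{\pi_e}(e').
\]
Summing over $e'$ and then over $e$ shows that the product has $\kappa\le\kappa(\Sigma)\kappa(\Sigma')$.

\emph{Two orders.} An order on $s$ elements and its reverse have $\kappa\le1+1/s$, because only the last element of $\pi$ can have $|C_\pi(e)|=2$.

\emph{Random orders.} Take $q$ independent uniformly random orders on $q$ elements. For fixed $\pi$ and $r$, the events $r\in C_\pi(e)$ are the record events of a random permutation. They are independent and have probabilities $1,1/2,\dots,1/q$. Hence
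\[
\mathbb E\sum_\pi 2^{\sum_e|C_\pi(e)|}=q!\,\Big(\prod_{t=1}^q(1+1/t)\Big)^q\le(q+1)^{2q}.
\]
So some choice has $\sum_e|C_\pi(e)|\le2q\log(q+1)$ for all $\pi$, and therefore $\kappa\le1+2\log(q+1)$.

Now fix constants $q,s\ge2$ with $1+2\log(q+1)\le q^{\delta/2}$ and $1+1/s\le2^{\delta/2}$, and fix a sequence of $q$ orders as above. If $b\ge q$, take its $D$-fold product for $D=\lceil\log_q b\rceil$. This has $q^D\ge b$ orders on $q^D\le qb\le b^2$ elements, and $\kappa\le q^{\delta D/2}\le b^\delta$. If $b<q$, take the $D$-fold product of the two orders for $D=\lceil\log b\rceil$. This has $2^D\ge b$ orders on at most $s^q$ elements, and $\kappa\le2^{\delta D/2}\le b^\delta$. Discarding surplus orders does not increase $\kappa$, so $c=s^q$ suffices.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
For the lottery model and every $\varepsilon\in(0,1)$, there is a constant $k_0$ such that the following hold.
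\begin{enumerate}
\item For all fixed $k\ge k_0$ and $\ell\ge2$, instances with at most $k$ uncertain agents and at most $\ell$ lists per agent are $\min\{k,\ell\}^{-(1-\varepsilon)k}$-hard.
\item For every fixed $\ell\ge2$, instances with at most $\ell$ lists per agent are $\ell^{-(1-\varepsilon)n}$-hard.
\item Instances with at most $n$ lists per agent are $(n!)^{-(1-\varepsilon)}$-hard.
\end{enumerate}
\end{theorem}
\begin{proof}
Fix a rational $\delta$ with $0<\delta\le\varepsilon/11$. Let $c$ be the constant of Lemma~\ref{lem:contention}, and put $K=\lceil\log(2c)/\delta\rceil$. Choose $k_0\ge7$ so that all $k\ge k_0$ satisfy
\[
\lfloor k^{1-\delta}\rfloor\ge\max\{2,k^{1-2\delta}\}\qquad\text{and}\qquad cKk^{1-\delta}\le\delta k.
\]
We describe a reduction for arbitrary $k\ge k_0$ and $\ell\ge2$. Its running time is polynomial in $m$ and $k$.

Put $b=\min\{\ell,\lfloor k^{1-\delta}\rfloor\}$. Lemma~\ref{lem:contention} gives orders $\sigma_1,\dots,\sigma_b$ on a set $X$ of size $Q\le cb$, with $\kappa\le b^\delta$. Let $M=QK$ and $L=\lfloor k/M\rfloor$. Then $M\le cKk^{1-\delta}\le\delta k$, so $(1-\delta)k\le LM\le k$. Also $Q\le cb\le b^{\log(2c)}\le b^{\delta K}$, which gives
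\begin{equation}\label{eq:factorial}
Q!\le Q^Q\le b^{\delta M}.
\end{equation}

Build the chain with parameters $\delta$, $L$ and $M$. Split every layer into $Q$ \emph{blocks} of $K$ items, indexed by $X$. Each chain agent $x$ independently draws a uniform index $r_x\in[b]$. In each of her free layers, she ranks the blocks according to $\sigma_{r_x}$ and uses a fixed order inside each block. There are at most $k$ uncertain agents, with at most $b\le\ell$ lists each.

\begin{claim}\label{claim:shifted}
Every shifted assignment $p$ has $\po(p)\le\min\{k,\ell\}^{-(1-10\delta)k}$.
\end{claim}
\begin{proof}
We may assume that $\po(p)>0$. Let $H$ be the set of chain agents who hold an item of a layer that is free for them. By Lemma~\ref{lem:chain}(iii), $|H|\ge(1-\delta)LM$. For $x\in H$, let $Y_x$ and $e_x$ be the layer and the block of $p(x)$.

Take a realization in which $p$ is PO, and a run of serial dictatorship that produces $p$. For each layer $Y$, let $\pi_Y$ order its blocks by the time at which they become exhausted. When $x\in H$ picks, every block after $e_x$ in $\pi_{Y_x}$ still contains an available item. Therefore
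\begin{equation}\label{eq:records}
r_x\in C_{\pi_{Y_x}}(e_x)\qquad\text{for all }x\in H.
\end{equation}

Now fix any family $(\pi_Y)$ of orderings. Each block has at most $K$ holders in $H$. By independence, the probability of \eqref{eq:records} is at most
\[
b^{-|H|}\prod_Y\prod_{e\in X}\max\{1,|C_{\pi_Y}(e)|\}^K
\ \le\ b^{-|H|}\prod_Y\kappa^{QK}
\ \le\ b^{-|H|+3\delta LM}.
\]
The first step is the inequality of arithmetic and geometric means, and the second uses that there are at most $3L$ layers. By \eqref{eq:factorial}, there are at most $b^{3\delta LM}$ families $(\pi_Y)$. A union bound gives $\po(p)\le b^{-(1-7\delta)LM}$. The claim follows from $b\ge\min\{k,\ell\}^{1-2\delta}$ and $LM\ge(1-\delta)k$.
\end{proof}

Our test accepts $p$ if $\po(p)>0$ and $p$ is not shifted. It runs in polynomial time by Fact~\ref{fact:positive}, and it accepts every assignment whose probability exceeds the bound in Claim~\ref{claim:shifted}. For a no instance it accepts nothing, by Lemma~\ref{lem:chain}(ii). For a yes instance $\opt=1$, by Lemma~\ref{lem:chain}(i). This proves (i).

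For (ii) and (iii), note that
\[
n\le k+(1+1/\delta)\,cKm\,k^{1-\delta}.
\]
We can therefore choose $k\ge k_0$, polynomially bounded in $m$, so that $n\le(1+\delta)k$. Then $k\ge(1-\delta)n$. For (ii) we also take $k\ge\ell$, and the bound in Claim~\ref{claim:shifted} is at most $\ell^{-(1-11\delta)n}$. For (iii) we take $\ell=k$. Each agent then has at most $b\le\delta k\le LM\le n$ lists, and the bound is
\[
k^{-(1-10\delta)k}\le(n/2)^{-(1-11\delta)n}\le(n!)^{-(1-11\delta)}.
\]
The last step holds because $n\ge(1-\delta)k_0\ge6$, and hence $n!\le(n/2)^n$.
\end{proof}

By Theorem~\ref{thm:greedy}, none of the three exponents can be improved beyond the factor $1-\varepsilon$.

We next turn to the exact problem. Computing $\po(p)$ is \#P-complete~\citep[Theorem~8]{AHR17}, by a reduction that in effect counts independent sets. This does not settle the optimization problem, because the planner may avoid the assignment that is hard to evaluate. We will ensure that leaving the intended assignments does not pay. As in hardness proofs for approximate counting (see, e.g., \citep{DGGJ04}), we replace each vertex by many copies so that the largest independent sets dominate. The reduction is from the following problem, which is \NPPP-complete by a theorem of Littman, Goldsmith and Mundhenk~\citep{LGM98}.

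\pbDef{\textsc{E-Majsat}}{A Boolean formula in variables $x_1,\dots,x_d$ and further variables $y$.}{Can $x$ be fixed so that a majority of the values of $y$ satisfy the formula?}

\begin{theorem}\label{thm:nppp}
For the lottery model, \textsc{PO-Threshold} is \NPPP-complete under polynomial-time many-one reductions, even with at most two lists per agent.
\end{theorem}
\begin{proof}
For membership, guess $p$ and compute $\po(p)$. After clearing denominators this is a \#P function~\citep[Theorem~8]{AHR17}, so it can be evaluated with a PP oracle.

For hardness, take an instance of \textsc{E-Majsat} and introduce a variable for every gate of the formula. This yields a CNF formula $\varphi$ with at most three literals per clause and an integer $T\ge1$. The question becomes whether $S(a)\ge T$ for some $a\in\{0,1\}^d$, where $S(a)$ counts the satisfying valuations of $\varphi$ with $x=a$.

\medskip\noindent\emph{The graph.}
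For each variable, take two adjacent vertices representing its two values. For each clause, take a clique with one vertex for each valuation of its variables that satisfies it. Join each clause vertex to the variable vertices that disagree with it. Let $\nu$ be the number of vertices, and let $s$ be the number of variables plus the number of clauses. Independent sets have size at most $s$, and those of size $s$ correspond bijectively to the satisfying valuations of $\varphi$.

Write $v_j^t$ for the vertex representing $x_j=t$, and put $F_a=\{v_j^{1-a_j}:j\in[d]\}$. Then $S(a)$ is the number of independent sets of size $s$ that avoid $F_a$. Define
\[
\Delta=\nu+d,\quad \eta=\frac1{2\Delta},\quad R=2\Delta(\nu+3),\quad R'=2(\nu+1)R,
\]
\[
\rho=(1-\eta)^R\le2^{-\nu-3},\qquad \gamma=(1-\rho)^s\rho^{\nu-s},\qquad \theta=T\gamma.
\]
All these numbers have polynomially many bits.

\medskip\noindent\emph{The instance.}
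Agents and items are divided into $\Delta$ \emph{districts}. Each vertex $v$ has a district $D_v$ with $R$ agents and $R$ items. Each $j\in[d]$ has a district $E_j$ with $R'$ agents of \emph{type}~0, $R'$ agents of type~1, $R'$ \emph{upper} items and $R'$ \emph{lower} items. The items of a district have a fixed order, with upper items before lower ones. All lists of the agents in that district respect this order.

Each agent is \emph{active} with probability $\eta$ and \emph{passive} otherwise. Her list begins as follows and continues in any fixed way.
\begin{itemize}
\item Passive agent: the items of her own district.
\item Active agent of $D_v$: the items of $D_u$ for all neighbours $u$ of $v$, then all lower items of $E_1,\dots,E_d$, then the items of $D_v$.
\item Active agent of type $t$ in $E_j$: the upper items of $E_j$, then the items of $D_v$ for $v=v_j^{1-t}$, then the lower items of $E_j$.
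\end{itemize}

Call $v$ \emph{alive} if $D_v$ contains an active agent. Vertices are alive independently with probability $1-\rho$. Let $g(a)$ be the probability that the alive vertices form an independent set avoiding $F_a$. Each such set of size $s$ contributes $\gamma$. Each of the at most $2^\nu$ smaller ones contributes at most $\gamma\rho/(1-\rho)\le2\rho\gamma$. Hence
\begin{equation}\label{eq:g}
S(a)\gamma\le g(a)\le\big(S(a)+\tfrac14\big)\gamma.
\end{equation}

An assignment is \emph{local} if every agent holds an item of her own district. In a local assignment, a \emph{conflict} is a pair of active agents of one of two kinds:
\begin{itemize}
\item they belong to the districts of two adjacent vertices; or
\item one has type $t$ in $E_j$ and holds a lower item, and the other belongs to the district of $v_j^{1-t}$.
\end{itemize}
The two agents of a conflict envy each other. For local $p$, let $f(p)$ be the probability that there is no conflict.

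\begin{claim}\label{claim:local}
For every assignment $p'$ there is a local assignment $p$ with $\po(p')\le f(p)$.
\end{claim}
\begin{proof}
Call an agent \emph{displaced} if $p'$ gives her an item of another district. Let $p$ be any local assignment that agrees with $p'$ on all other agents. Let $\mathcal E$ be the event that $p$ has no conflict between two agents who are not displaced. This event is necessary for $p'$ to be PO.

For each displaced agent, draw an arc from her district to the district of her item in $p'$. Every district has equal in-degree and out-degree. So the arcs, and with them the displaced agents, split into directed cycles of length at most $\Delta$. If all agents on one such cycle $C$ are passive, then each envies her predecessor, and $p'$ is not PO. The probability that $C$ contains an active agent is at most
\[
\Delta\eta=\tfrac12=1-\Delta\eta\le(1-\eta)^{|C|}.
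\]
The cycles and the event $\mathcal E$ involve disjoint sets of agents. Therefore
\[
\po(p')\le\Pr[\mathcal E]\prod_C(1-\eta)^{|C|}.
\]
The right-hand side is the probability that $\mathcal E$ holds and all displaced agents are passive. In that case $p$ has no conflict.
\end{proof}

\begin{claim}\label{claim:round}
For every local assignment $p$ there is an $a\in\{0,1\}^d$ with $f(p)\le g(a)+\gamma/4$.
\end{claim}
\begin{proof}
Choose $a_j$ so that at least $R'/2$ lower items of $E_j$ are held by agents of type $a_j$. These agents are all passive with probability at most $\rho^{\nu+1}$. If one of them is active for every $j$ and there is no conflict, then the alive vertices are independent and avoid $F_a$. Thus $f(p)\le g(a)+d\rho^{\nu+1}$. Finally, $\rho^\nu\le\gamma$ and $d\rho\le1/4$.
\end{proof}

\begin{claim}\label{claim:attain}
For every $a\in\{0,1\}^d$ we have $\opt\ge g(a)$.
\end{claim}
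\begin{proof}
Take a local assignment that gives the lower items of each $E_j$ to the agents of type $a_j$. Suppose that the alive vertices are independent and avoid $F_a$, but that there is a trading cycle. Envy within a district respects the fixed order, so the cycle meets at least two districts and must leave each of them.

Envy leaves $D_v$ only if $v$ is alive. So every vertex whose district meets the cycle is alive. Envy leaves $E_j$ only towards the district of a vertex in $F_a$, which is not alive. So the cycle meets no $E_j$. It therefore passes directly between the districts of two alive vertices. These vertices must be adjacent, a contradiction.
\end{proof}

If $S(a)\ge T$ for some $a$, then Claim~\ref{claim:attain} and \eqref{eq:g} give $\opt\ge\theta$. Otherwise Claims~\ref{claim:local} and~\ref{claim:round} and \eqref{eq:g} give $\opt\le(T-\frac12)\gamma<\theta$.
\end{proof}

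\section{Compact Indifference Model}

The chain also applies when uncertainty comes only from random tie-breaking. Theorem~\ref{thm:greedy} guarantees $1/k!$ with $k$ uncertain agents, and the exponent is again optimal up to a factor $1-\varepsilon$.

\begin{theorem}\label{thm:ties}
For the compact indifference model and every $\varepsilon\in(0,1)$, the class of all instances is $(n!)^{-(1-\varepsilon)}$-hard. For every sufficiently large fixed $k$, instances with at most $k$ uncertain agents are $(k!)^{-(1-\varepsilon)}$-hard.
\end{theorem}
\begin{proof}
Fix a rational $\delta$ with $0<\delta\le\varepsilon/11$. Put $M=\lfloor k^{1-\delta}\rfloor$, $L=\lfloor k/M\rfloor$ and $K=\lfloor\delta M\rfloor$. For large $k$ we have $LM\ge(1-\delta)k$, $K+1\ge k^{1-2\delta}$ and $k^\delta\ge8$. Build the chain, and let each free layer of a chain agent be one tie in her weak order.

Let $p$ be shifted with $\po(p)>0$. For a realization in which $p$ is PO, take a run of serial dictatorship producing $p$. Record for each layer $Y$ the set $S_Y$ of its last $K$ items to be picked. There are at most $2^{3LM}\le k^{\delta k}$ possible records.

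Fix a record. By Lemma~\ref{lem:chain}(iii), at least $(1-\delta)LM-3LK\ge(1-4\delta)LM$ chain agents hold an item of $Y\setminus S_Y$ for a layer $Y$ that is free for them. For the record to occur, each of them must prefer her item to all of $S_Y$. These events are independent, and each has probability $1/(K+1)$. A union bound gives
\[
\po(p)\le k^{\delta k}(K+1)^{-(1-4\delta)LM}\le k^{-(1-8\delta)k}.
\]

With the test from Theorem~\ref{thm:main} and $k!\le k^k$, this proves the statement for fixed $k$. Since $n\le k+(1+1/\delta)mk^{1-\delta}$, we can also choose $k$ polynomially bounded in $m$ with $n\le(1+\delta)k$. The final calculation in the proof of Theorem~\ref{thm:main} then gives the statement for $n$.
\end{proof}

\section{Conclusions}

We have located the limits of polynomial-time algorithms for Pareto optimal allocation in three uncertainty models, assuming $\mathrm P\ne\mathrm{NP}$. In the lottery and compact indifference models, a greedy version of serial dictatorship is optimal up to a factor $1-\varepsilon$ in the exponent. With a fixed number of jointly distributed profiles, planning for the most likely profile gives the best possible ratio. These limits persist under the promise that a certainly PO assignment exists. In the lottery model, the exact threshold problem is \NPPP-complete.

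Several questions remain. We do not know the exact threshold in the lottery model for a fixed number $k\ge3$ of uncertain agents, or the lower-order terms hidden by $\varepsilon$. Our \NPPP-hardness proof uses biased lotteries, and it is natural to ask whether the result extends to the compact indifference model. It would also be useful to find restricted preference domains on which the greedy guarantee can be substantially improved.

\end{document}
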